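\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}

\title{A Direct Proof of the Sharp RowNorm Guarantee\\
for the Language-Model Head}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measuring updates of a language-model head in Hilbert's projective distance leads to steepest descent under a bound on the diameter of the update rows.
Somasundaram et al.\ showed that, for a gradient of rank $k$, projected RowNorm attains at least $\sqrt{(k+1)/(2k)}$ of the optimal first-order decrease, and that this factor is sharp.
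Their proof leaves the difficult step to Jung's theorem on enclosing balls.
We prove the full guarantee by expanding one square and applying the Cauchy--Schwarz inequality.
Because the gradient rows $g_i$ sum to zero, the nonnegative weights $\norm{g_i}_2\norm{g_j}_2-\inner{g_i}{g_j}$ on token pairs have marginals proportional to $\norm{g_i}_2$.
Averaging the squared distances between update rows with these weights gives the sharp constant.
The argument needs no smallest enclosing ball, no optimality condition, and neither Helly's nor Carath\'eodory's theorem.
\end{abstract}

\section{Introduction}

The last layer of a language model, the LM head, uses a matrix $U\in\R^{V\times d}$ to turn a hidden state $h$ into the token distribution $p_U(h)=\softmax(Uh)$.
\citet{som2026a} propose to measure an update $S$ of this matrix by how far it can move that distribution in Hilbert distance.
If $S$ has rows $s_i^\top$, the resulting size is the row diameter
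\[
D(S)=\max_{i,j}\norm{s_i-s_j}_2 .
\]
A bound on $D(S)$ couples all pairs of tokens, so exact steepest descent is expensive.
Projected RowNorm \citep{pethick2025,lau2026} is a cheap substitute: it normalizes each gradient row and subtracts the mean of the results.
The main theorem of \citet{som2026a} states that, for a gradient of rank $k$, this update retains a fraction at least
\[
\sqrt{\frac{k+1}{2k}}>\frac1{\sqrt2}
\]
of the best first-order decrease, and that the fraction cannot be improved for any $k$.

Their proof projects the update rows onto the span of the gradient rows and encloses them in a ball by the theorem of \citet{jung1901}.
Their later paper also relies on this theorem \citep{som2026b}.
The citation carries the whole difficulty, since the guarantee in turn implies Jung's theorem for finite sets (Appendix~\ref{app:jung}).
A complete proof along this route therefore includes a proof of Jung's theorem, and the standard one has four steps.
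One takes a smallest enclosing ball.
One shows, by separation and perturbation, that its center is a convex combination of the contact points.
One reduces to $k+1$ points by Carath\'eodory's or Helly's theorem.
Finally, one averages the squared distances between those points.

The first three steps serve to supply points and weights for the last.
In the descent problem, however, a gradient is already given, which suggests a question:
\begin{center}
\emph{Can the weights be read directly from the gradient?}
\end{center}
They can. We give the token pair $(i,j)$ the weight
\[
\norm{g_i}_2\norm{g_j}_2-\inner{g_i}{g_j},
\]
where $g_i^\top$ are the gradient rows.
A single average with these weights gives the sharp constant for every update and every vocabulary size.
The first three steps disappear, as does the reduction of the update to $k$ dimensions.

Section~\ref{sec:hilbert} recalls the setting.
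Section~\ref{sec:average} computes the average, and Section~\ref{sec:descent} reads off the guarantee, equation~\ref{eq:guarantee}, and checks its sharpness.
These sections contain the complete proof.
The appendices discuss earlier work and prove two by-products.

\section{Hilbert distance and row diameter}
\label{sec:hilbert}

This section follows \citet{som2026a}.
The Hilbert distance between positive probability vectors is
$\mathcal H(p,q)=\max_{i,j}\log\frac{p_iq_j}{p_jq_i}$.
For $p=p_{U+S}(h)$ and $q=p_U(h)$, the softmax normalizers cancel and the logarithm equals $\inner{s_i-s_j}{h}$.
Its maximum over $\norm h_2\leq H$ is $H\norm{s_i-s_j}_2$, so
\begin{equation}
\boxed{\sup_{\norm h_2\leq H}\mathcal H\bigl(p_{U+S}(h),p_U(h)\bigr)=H\,D(S).}
\label{eq:hilbert}
\end{equation}

\paragraph{Translating the rows.}
The cross entropy gradient $G\in\R^{V\times d}$ is an average of terms $(p_U(h)-e_c)h^\top$, where $c$ is a target token.
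Its rows therefore satisfy $\sum_i g_i=0$, and this is the only property of the loss that we use.
It implies that adding one vector to all rows of $S$, which preserves $D(S)$, also preserves the linearized loss change
$\inner GS_F=\tr(G^\top S)=\sum_i\inner{g_i}{s_i}$.

\section{Averaging over Token Pairs}
\label{sec:average}

Let $G\neq0$ satisfy $\sum_i g_i=0$, and write $k=\rank(G)$ and $\Sigma_G=\sum_i\norm{g_i}_2$.
We prove that every $S\in\R^{V\times d}$ satisfies
\begin{equation}
\boxed{\abs{\inner GS_F}\leq\sqrt{\frac{k}{2(k+1)}}\;\Sigma_G\,D(S).}
\label{eq:key}
\end{equation}
Put $w_i=\norm{g_i}_2$.
After scaling $G$ and translating the rows of $S$, we may assume that
$\sum_i w_i=1$ and $\sum_i w_is_i=0$.

\paragraph{The average.}
For $1\leq i,j\leq V$, let
\[
c_{ij}=w_iw_j-\inner{g_i}{g_j}.
\]
These weights are symmetric, and they are nonnegative by Cauchy--Schwarz.
Since $\sum_j g_j=0$, we have $\sum_j c_{ij}=w_i$, and hence $\sum_{i,j}c_{ij}=1$.
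Expanding the square gives
\begin{equation}
\begin{aligned}
\frac{D(S)^2}{2}
\geq\frac12\sum_{i,j}c_{ij}\norm{s_i-s_j}_2^2
&=\sum_i w_i\norm{s_i}_2^2
-\Bigl\lVert\sum_i w_is_i\Bigr\rVert_2^2
+\sum_{i,j}\inner{g_i}{g_j}\inner{s_i}{s_j}\\
&=\sum_i w_i\norm{s_i}_2^2+\lVert G^\top S\rVert_F^2,
\end{aligned}
\label{eq:average}
\end{equation}
where the last step uses $\sum_i w_is_i=0$ and $G^\top S=\sum_i g_is_i^\top$.

\paragraph{The two terms.}
Let $\Pi$ be the orthogonal projector onto the span of the $g_i$, so that $\Pi G^\top=G^\top$ and $\norm\Pi_F^2=k$.
By Cauchy--Schwarz, each of the two remaining terms controls the objective:
\begin{equation}
\begin{aligned}
\inner GS_F^2&\leq\Bigl(\sum_i w_i\norm{s_i}_2\Bigr)^2\leq\sum_i w_i\norm{s_i}_2^2,\\
\inner GS_F^2&=\langle\Pi,G^\top S\rangle_F^2\leq k\,\lVert G^\top S\rVert_F^2 .
\end{aligned}
\label{eq:two-terms}
\end{equation}
Thus $D(S)^2/2\geq(1+1/k)\inner GS_F^2$, which is equation~\ref{eq:key}. \hfill$\square$

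\paragraph{Why these weights?}
The product weights $w_iw_j$ alone would produce only the term $\sum_i w_i\norm{s_i}_2^2$, and with it the constant $1/\sqrt2$.
They waste mass on the pairs $i=j$, whose distance is zero.
Subtracting $\inner{g_i}{g_j}$ removes that mass while preserving nonnegativity and both marginals.
The gain is exactly $\lVert G^\top S\rVert_F^2$.
The number $k$ then enters as the rank of a projector, so there is no need to limit the number of points.

\section{Steepest Descent with Projected RowNorm}
\label{sec:descent}

Keep $G$ as in Section~\ref{sec:average}, without any normalization, and fix $\eta>0$.
The best first-order decrease among centered updates of diameter at most $\eta$ is
\[
\Delta_\star=\max\bigl\{-\inner GS_F:\ D(S)\leq\eta,\ \one^\top S=0\bigr\}.
\]

\paragraph{The RowNorm update.}
Let $u_i=g_i/\norm{g_i}_2$, with $u_i=0$ when $g_i=0$, and let $\bar u=V^{-1}\sum_i u_i$.
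Projected RowNorm is the centered update $S_{\mathrm{RN}}$ with rows $-\frac\eta2(u_i-\bar u)^\top$.
Its rows lie in a ball of radius $\eta/2$, so $D(S_{\mathrm{RN}})\leq\eta$.
The shift by $\bar u$ does not affect the objective, and therefore
\begin{equation}
\Delta_{\mathrm{RN}}=-\inner G{S_{\mathrm{RN}}}_F=\frac\eta2\,\Sigma_G>0 .
\label{eq:rownorm}
\end{equation}
No update with rows in a ball of this radius does better: if the ball has center $\zeta$, then
$-\inner GS_F=\sum_i\inner{g_i}{\zeta-s_i}\leq\frac\eta2\Sigma_G$.

\paragraph{How close is RowNorm to optimal?}
For every $G\neq0$ with $\one^\top G=0$ and $\rank(G)=k$, and every $\eta>0$,
\begin{equation}
\boxed{\sqrt{\frac{k+1}{2k}}\leq\frac{\Delta_{\mathrm{RN}}}{\Delta_\star}\leq1.}
\label{eq:guarantee}
\end{equation}
This is the theorem of \citet{som2026a}.
The upper bound holds because $S_{\mathrm{RN}}$ is feasible.
For the lower bound, equations~\ref{eq:key} and~\ref{eq:rownorm} give
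\[
\Delta_\star\leq\sqrt{\frac{k}{2(k+1)}}\;\eta\,\Sigma_G
=\sqrt{\frac{2k}{k+1}}\;\Delta_{\mathrm{RN}}.
\]

\paragraph{Sharpness.}
The lower bound is attained at every possible rank $1\leq k\leq\min\{d,V-1\}$.
As in \citet{som2026a}, the example is a regular simplex.
The $k+1$ vectors $e_i-\one/(k+1)\in\R^{k+1}$ span a $k$-dimensional space, which we embed isometrically in $\R^d$.
Take them as the first rows of $G$, and let any other rows be zero.
The nonzero rows have squared norm $k/(k+1)$ and mutual distance $\sqrt2$, so
\[
D(G)=\sqrt2,\qquad \norm G_F^2=k,\qquad \Sigma_G=\sqrt{k(k+1)}.
\]
The update $-\eta G/\sqrt2$ is feasible, and its decrease is
$\eta k/\sqrt2=\sqrt{2k/(k+1)}\,\Delta_{\mathrm{RN}}$.
This matches the bound on $\Delta_\star$ and completes the proof. \hfill$\square$

\paragraph{What if the gradient is only nearly of low rank?}
Equation~\ref{eq:average} also gives a guarantee that varies continuously with $G\neq0$.
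The positive semidefinite matrix $C=\Sigma_G^{-1}\sum_i\norm{g_i}_2\,u_iu_i^\top$ has trace one and rank $k$.
If $\lambda_1,\ldots,\lambda_k$ are its nonzero eigenvalues, then
\begin{equation}
\boxed{\frac{\Delta_{\mathrm{RN}}}{\Delta_\star}\geq\frac1{\sqrt{2\tau}},
\qquad
\tau=\sum_{a=1}^k\frac{\lambda_a}{1+\lambda_a}\leq\frac k{k+1}.}
\label{eq:spectral}
\end{equation}
This improves equation~\ref{eq:guarantee} unless all $\lambda_a$ are equal, and the bound tends to one as the largest eigenvalue tends to one.
The proof is in Appendix~\ref{app:spectral}.

\section{Conclusion}

The sharp RowNorm guarantee follows from comparing the largest squared distance between update rows with one explicit average.
That average splits into two sums of squares.
The first accounts for the factor $1/\sqrt2$, and the second for the correction $\sqrt{1+1/k}$.
The theorem and its extremal example are due to \citet{som2026a}.
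What we add is the choice of weights, which removes the convex geometry from the proof.

\begin{thebibliography}{99}

\bibitem[Arman et al.(2026)]{arman2026}
A.~Arman, A.~Bondarenko, A.~Prymak, and D.~Radchenko.
Borsuk number in four dimensions is at most seven.
arXiv:2610.39078, 2026.

\bibitem[Blumenthal and Wahlin(1941)]{blumenthal1941}
L.~M. Blumenthal and G.~E. Wahlin.
On the spherical surface of smallest radius enclosing a bounded subset of $n$-dimensional Euclidean space.
\emph{Bull. Amer. Math. Soc.}, 47:771--777, 1941.

\bibitem[Danzer et al.(1963)]{danzer1963}
L.~Danzer, B.~Gr\"unbaum, and V.~Klee.
Helly's theorem and its relatives.
In \emph{Convexity}, Proc. Sympos. Pure Math.~7, pages 101--180, 1963.

\bibitem[Delsarte et al.(1977)]{delsarte1977}
P.~Delsarte, J.-M. Goethals, and J.~J. Seidel.
Spherical codes and designs.
\emph{Geom. Dedicata}, 6:363--388, 1977.

\bibitem[John(1948)]{john1948}
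F.~John.
Extremum problems with inequalities as subsidiary conditions.
In \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday}, pages 187--204, 1948.

\bibitem[Jung(1901)]{jung1901}
H.~Jung.
\"Uber die kleinste Kugel, die eine r\"aumliche Figur einschliesst.
\emph{J. Reine Angew. Math.}, 123:241--257, 1901.

\bibitem[Lau et al.(2026)]{lau2026}
Lau et al.
Symmetry-compatible principle for optimizer design.
Preprint, 2026. As cited by Somasundaram et al.\ (2026a,b).

\bibitem[Lim and McCann(2020)]{lim2020}
T.~Lim and R.~J. McCann.
Geometrical bounds for the variance and recentered moments.
arXiv:2001.11851, 2020.

\bibitem[Pass(2020)]{pass2020}
B.~Pass.
Generalized barycenters and variance maximization on metric spaces.
arXiv:2006.02984, 2020.

\bibitem[Pethick et al.(2025)]{pethick2025}
T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls, and V.~Cevher.
Training deep learning models with norm-constrained LMOs.
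In \emph{International Conference on Machine Learning}, 2025.

\bibitem[Somasundaram et al.(2026a)]{som2026a}
A.~Somasundaram, C.~Guille-Escuret, A.~Moreno, Z.~Liu, and E.~Xing.
Toward a first-principles update geometry for the language-model head.
arXiv:2608.22253, 2026.

\bibitem[Somasundaram et al.(2026b)]{som2026b}
A.~Somasundaram, C.~Guille-Escuret, A.~Moreno, Z.~Liu, and E.~Xing.
Taming softmax at the limits of Muon: A unified approach through Hilbert geometry.
arXiv:2610.17588, 2026.

\bibitem[Welch(1974)]{welch1974}
L.~R. Welch.
Lower bounds on the maximum cross correlation of signals.
\emph{IEEE Trans. Inform. Theory}, 20:397--399, 1974.

\end{thebibliography}

\appendix

\section{Related work}
\label{app:related}

\paragraph{Row normalization for the LM head.}
\citet{pethick2025} obtain row normalization by minimizing a linear function under a bound on the largest row norm.
The projected version comes from the symmetry analysis of \citet{lau2026}.
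\citet{som2026a} connect it to Hilbert distance and prove equations~\ref{eq:hilbert}, \ref{eq:rownorm} and~\ref{eq:guarantee}.
\citet{som2026b} extend the Hilbert viewpoint to attention and restate the guarantee as a relative suboptimality gap.
Both papers obtain the essential estimate, equation~\ref{eq:key}, from Jung's theorem.
We replace that step and keep their elementary verifications.

\paragraph{Proofs of Jung's theorem.}
Classical treatments include \citet{blumenthal1941}, \citet{john1948} and \citet{danzer1963}.
The contact-point proof outlined in the introduction is recalled in \citet[Section~2]{arman2026}.
It averages squared distances with product weights $\alpha_i\alpha_j$, where the $\alpha_i$ express the center through at most $k+1$ contact points.
The dimension enters through $\sum_i\alpha_i^2\geq1/(k+1)$, which is why the number of points must first be reduced.
\citet{lim2020} give another proof by maximizing variance, using convex duality and an induction on dimension.
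\citet{pass2020} develops the variance approach in metric spaces.
We take the idea of averaging squared distances from the classical proof.
Unlike these arguments, ours does not begin with an extremal ball or measure.

\paragraph{Second moments of unit vectors.}
The second line of equation~\ref{eq:two-terms} is the standard trace--rank inequality, which underlies the bound of \citet{welch1974}.
Averaging a quadratic polynomial of inner products over unit vectors with zero weighted mean is also a familiar device, both for John's decomposition of the identity \citep{john1948} and for spherical codes and designs \citep{delsarte1977}.
When $s_i=u_i$, equation~\ref{eq:average} is an average of this kind, namely of $(1-\inner{u_i}{u_j})^2$.
Our proof rests on the observation that the calculation still gives two sums of squares when the $s_i$ are unrelated to the $u_i$ and lie on no common sphere.
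We are not aware of an earlier proof of equation~\ref{eq:key} along these lines.

\section{Jung's theorem as a consequence}
\label{app:jung}

Here we justify the remark that the guarantee implies Jung's theorem for finite sets.
Nothing in Sections~\ref{sec:hilbert}--\ref{sec:descent} depends on this appendix.
By equation~\ref{eq:rownorm} and invariance under row translation, the lower bound in equation~\ref{eq:guarantee}, taken over all $\eta>0$, is a restatement of equation~\ref{eq:key}.

Given points $s_1,\ldots,s_V\in\R^d$, not all equal, let
$\rad(S)=\min_\zeta\max_i\norm{s_i-\zeta}_2$.
This is the distance from $S$ to the subspace $\{\one\zeta^\top:\zeta\in\R^d\}$ in the norm $\max_i\norm{s_i}_2$, whose dual norm is $G\mapsto\Sigma_G$.
By the Hahn--Banach theorem, the distance from a point to a closed subspace not containing it is the value, at that point, of some functional of norm one that vanishes on the subspace.
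Hence there is a $G$ with $\one^\top G=0$, $\Sigma_G=1$ and $\inner GS_F=\rad(S)$.
Since $\rank(G)\leq d$, equation~\ref{eq:key} gives Jung's inequality
\[
\rad(S)\leq\sqrt{\frac d{2(d+1)}}\;D(S).
\]

\section{Proof of the spectral refinement}
\label{app:spectral}

To prove equation~\ref{eq:spectral}, normalize $G$ and $S$ as in Section~\ref{sec:average}.
Then $g_i=w_iu_i$ and $C=\sum_i w_iu_iu_i^\top$.
The symmetric matrices $A=C(I+C)^{-1}$ and $B=(I+C)^{-1}$ sum to the identity, so
\[
\inner GS_F=\langle A,G^\top S\rangle_F+\sum_i w_i\inner{Bu_i}{s_i}.
\]
Applying Cauchy--Schwarz to the whole right side gives
\[
\inner GS_F^2\leq
\Bigl(\norm A_F^2+\sum_i w_i\norm{Bu_i}_2^2\Bigr)
\Bigl(\lVert G^\top S\rVert_F^2+\sum_i w_i\norm{s_i}_2^2\Bigr).
\]
The second factor is at most $D(S)^2/2$ by equation~\ref{eq:average}.
The first equals
\[
\tr(A^2)+\tr(BCB)=\sum_{a=1}^k\frac{\lambda_a^2+\lambda_a}{(1+\lambda_a)^2}=\tau .
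\]
Thus $\Delta_\star\leq\eta\sqrt{\tau/2}$, while $\Delta_{\mathrm{RN}}=\eta/2$, which gives the stated ratio.
Finally, $x/(1+x)$ is strictly concave for $x\geq0$ and $\sum_a\lambda_a=1$.
Jensen's inequality therefore gives $\tau\leq k/(k+1)$, with equality exactly when every $\lambda_a$ equals $1/k$. \hfill$\square$

\end{document}
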